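\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Optimally Robust Decentralized Federated Distillation for Arbitrary Models via Boosting with Concessions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated distillation lets clients with different architectures collaborate through predictions on unlabeled public data. Under non-IID data, its purpose is to make each client accurate on inputs that only other clients have seen. Existing Byzantine-robust analyses of distillation limit the harm of an attack but do not establish this gain, since an informed minority looks like a group of attackers. We prove that the gain is achievable for arbitrary model classes that can represent a common task, using only each client's own training procedure. Suppose that an unknown number $f$ of the $N$ clients send arbitrary receiver-specific messages, and fix $\eta\in(0,1]$. After $O(\eta^{-1}\log(NB))$ exchanges on $B$ public inputs, every honest client holds a small ensemble of its own architecture. For all but $(1+\eta)f$ honest clients $j$, its error on the distribution of $j$ is at most $O(1/\eta)$ times the error that $j$ can guarantee locally, plus a term that vanishes with $B$. No honest majority and no similarity between the private distributions is needed. We also prove three lower bounds. The knowledge of $f$ honest clients cannot be protected. The factor $1/\eta$ is optimal for deterministic black-box protocols with subexponential communication. Finally, for general model classes, subexponential communication cannot improve the local sample rate to the pooled one.
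\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lients} in decentralized federated learning often cannot average parameters, because their models have different architectures. Knowledge distillation \cite{hinton} removes this obstacle. The clients exchange predictions on a shared unlabeled dataset, and each trains its own model on what it receives \cite{fedmd,feddf}. The potential benefit is largest when private data are non-IID, since a client can then learn classes or regions that are absent from its own data.

Ma et al. \cite{ma} study this setting when Byzantine clients may send a different message to every receiver. Their method filters predictions that are far from a median and validates the resulting gradients on private data. Their experiments measure accuracy on the global test distribution. Their theorem, however, concerns stationarity of each client's \emph{local} objective, and its bound is smallest when distillation is switched off. It leaves open whether any knowledge provably passes from one honest client to another.

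Filtering cannot settle this question. If each region is seen by only a few clients, most honest predictions on that region are guesses, and the informed clients may be the outliers. Validation by the receiver cannot settle it either, because the receiver has no labels where it needs help. Reported confidence is unreliable even for honest clients, whose models may be confidently wrong away from their data.

We use a different signal. The receiver asks each client to \emph{contradict its own predictions} on a weighted part of the public data, using another model that still fits its private data. We call the answer a concession. An honest client can always concede at least the weight of its mistakes, because the true labeling is one of its options. It can concede very little of its own distribution, because every model that fits its data is accurate there. Now suppose that the receiver cannot fit the weighted predictions noticeably better than one half, and that the clients concede almost nothing. Then nearly half of the weight must belong to Byzantine clients. The receiver can charge every client in proportion to its weight, knowing that the attackers pay almost as much as the honest clients.

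Our contributions are as follows.
\begin{enumerate}
\item We give a serverless distillation method that accesses each architecture only through training and prediction. It needs logarithmically many exchanges and no knowledge of $f$, of the private distributions, or of the other clients' architectures.
\item We prove that every honest client acquires the local accuracy guarantee of all but $(1+\eta)f$ honest clients, up to a factor $O(1/\eta)$ (Theorem~\ref{thm:main}). The theorem allows label noise and architectures that agree only approximately. For $\eta<1/f$, at most $f$ honest clients are left out.
\item We determine the unavoidable global error, for every family of client distributions, up to a factor of two in the large-sample realizable limit. It is the largest test mass of a region seen by at most $f$ honest clients (Corollary~\ref{cor:global} and Theorem~\ref{thm:floor}).
\item We show that the trade-off between $(1+\eta)f$ and $1/\eta$ is tight for deterministic black-box protocols with subexponential communication (Theorem~\ref{thm:tradeoff}). We also show that local sample sizes are the right benchmark for general model classes (Theorem~\ref{thm:pool}).
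\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the setting. Section~\ref{sec:method} gives the method, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

\subsection{Federated Distillation}

FedMD \cite{fedmd} and FedDF \cite{feddf} distill averages of client predictions, and recent decentralized methods such as CRAD \cite{crad} weight teachers by class-wise reliability. Accuracy guarantees have mainly been obtained for kernel regression. Afonin and Karimireddy \cite{afonin} show that alternating distillation between two agents can degenerate, and study an ensemble remedy. Park et al. \cite{park} obtain nearly minimax rates when all clients are honest and share one kernel. Specialists trained on different distributions can also be combined by distribution weighting \cite{mansour}, which requires their input densities.

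The closest idea to our concessions is the Rejectron algorithm of Goldwasser et al. \cite{goldwasser}. It finds where a single learner should abstain by training models that agree on the training data and disagree on unlabeled test data; see \cite{klivans} for recent work on that model. It has no untrusted participants.

\subsection{Robust Decentralized Federated Learning}

Robust aggregation of gradients under bounded heterogeneity has an error floor that grows with the Byzantine fraction and with the dissimilarity of the clients \cite{bucketing}. Robust gossip extends aggregation to networks \cite{gaucher}. Gupta and Vaidya \cite{gupta} show that exact optimization requires redundancy among the honest objectives. These results assume a common parameter space.

In prediction space, Cronus \cite{cronus} applies robust mean estimation. Roux et al. \cite{roux} bound the effect of an attack on stationarity of the distillation objective by a term of order $(f/N)^2$. As in \cite{ma}, this does not bound the error on another client's distribution.

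Qiao \cite{qiao} studies collaborative PAC learning \cite{blum} with adversarial users, a common hypothesis class, and access to raw samples. He obtains personalized classifiers and observes that one classifier cannot serve all honest users. We determine how many it can serve, without raw samples or a common class. To our knowledge, no earlier guarantee covers knowledge transfer with arbitrary heterogeneous classes, non-IID inputs, and Byzantine clients together.

Our proofs build on several classical tools. The fitting step is boosting \cite{freund}, and the concession count uses reweighting as in \cite{clarkson}. Filmus et al. \cite{filmus} make distributed boosting resilient to noisy examples by removing sets on which it stalls; their parties exchange examples and share a class. Charging both sides of a conflict goes back to vertex cover approximation \cite{baryehuda} and player elimination \cite{hirt}. Our communication lemma is a variant of Shamir's hide-and-seek argument \cite{shamir}. The new step is to combine a failed fit with a failed concession, which separates honest mistakes from attacks without any public label.

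\section{Problem Statement}\label{sec:problem}

There are $N\ge2$ clients, connected by synchronous pairwise links. They are divided into an honest set $\mathcal H$ and a Byzantine set $\mathcal A$, with $f=|\mathcal A|$. Byzantine clients know all data and messages, may collude, and may answer each receiver differently. A missing or malformed reply is replaced by a constant labeling.

Honest client $j$ has private data from a distribution $D_j$ on $\mathcal X\times\{1,\dots,C\}$. We write
\[
\err_j(v)=\PP_{(x,y)\sim D_j}[v(x)\ne y],
\]
and $D_j(E)$ for the probability that $x\in E$. The architecture of client $j$ is a class $\mathcal F_j$ of classifiers. Its private data determine a \emph{validated set} $V_j\subseteq\mathcal F_j$, for example the models whose training error is below a threshold. Other clients know neither $\mathcal F_j$ nor $V_j$.

All clients share a list $U$ of $B$ unlabeled inputs drawn independently from the test distribution $Q$. Repeated inputs count separately, and $\widehat Q$ is the empirical distribution of $U$. For weights $w$ on $U$, we write $w(Z)=\sum_{x\in Z}w(x)$, and $w(v\ne h)$ for the weight of the public inputs on which $v$ and $h$ differ.

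In the \emph{realizable case}, one function $\varphi$ labels all honest data and belongs to every honest $\mathcal F_j$. The set $V_j$ then consists of the models that fit the $n_j$ independent examples of client $j$.

Each honest client $i$ must output a classifier $G_i$ that it can evaluate without further communication. The goal is to make $\err_j(G_i)$ small for as many honest $j$ as possible.

\section{Methodology}\label{sec:method}

\subsection{Framework Overview}

Every honest client $i$ runs its own copy of the method as the receiver. An honest client answers each receiver separately, always from the same set $V_j$. The copies therefore do not interact, and no agreement between receivers is needed.

The inputs are $\eta\in(0,1]$ and a tolerance $\alpha\in[0,1]$ for architectural mismatch, with $\alpha=0$ in the realizable case. Put
\[
\theta=\eta/22,\qquad L=\log_2(NB).
\]
Each client $j$, including $i$, first sends the public predictions of one model $h_j\in V_j$. These predictions stay fixed. The receiver maintains a weight $w_j(x)$ for each prediction and a budget $b_j$ for each client, all initially $1$. Let $\mathcal S$ be the set of clients with positive budget, and let
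\[
W=\sum_{j\in\mathcal S}w_j(U).
\]
While $W\ge1/(NB)$, the receiver performs the first of the following three steps that applies.

\subsection{Fitting}

The receiver trains a model $u\in V_i$ that maximizes
\[
A(u)=\sum_{j\in\mathcal S}w_j(u=h_j).
\]
The step applies if $A(u)\ge(\frac12+\theta)W$. The receiver then adds $u$ to its ensemble. It multiplies $w_j(x)$ by $1-\theta$ if $u(x)=h_j(x)$, and by $1+\theta$ otherwise.

\subsection{Concession}

If fitting fails, the receiver sends $w_j$ to each $j\in\mathcal S$. An honest client returns the public predictions of a model $v_j\in V_j$ that maximizes $w_j(v_j\ne h_j)$. We call this request and reply an \emph{exchange}. Let $P_j$ consist of the $\lfloor\alpha B\rfloor$ public inputs of largest weight $w_j$, and set
\[
Z_j=\{x\in U:v_j(x)\ne h_j(x)\}\cup P_j.
\]
The step applies if $\sum_{j\in\mathcal S}w_j(Z_j)\ge\theta W$. The receiver then halves $w_j$ on $Z_j$ for every $j\in\mathcal S$.

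\subsection{Charging}

If both tests fail, the receiver decreases each positive budget $b_j$ continuously at rate $w_j(U)$. A client is \emph{dropped} from $\mathcal S$ when its budget reaches zero. The step ends as soon as the total weight of $\mathcal S$ is at most $1-\theta$ times its value at the start of the step. It can be computed by sorting the ratios $b_j/w_j(U)$.

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} collects these steps. Its output $G_i$ is the plurality vote of the ensemble, with ties broken by a fixed rule. A client that wants a single model uses the student $\widehat u_i$. Clients send only hard predictions and weights, and each weight is specified by integer counters.

\begin{algorithm}[t]
\caption{Boosting with Concessions at Receiver $i$}\label{alg:main}
\begin{algorithmic}[1]
\Require Public data $U$, parameters $\eta$ and $\alpha$
\State Receive $h_j$ and set $w_j\equiv1$, $b_j=1$ for all $j$
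\While{$W\ge1/(NB)$}
  \State Train $u\in V_i$ to maximize $A(u)$
  \If{$A(u)\ge(\frac12+\theta)W$}
    \State Add $u$ to the ensemble and reweight
  \Else
    \State Send $w_j$, receive $v_j$, form $Z_j$ for $j\in\mathcal S$
    \If{$\sum_{j\in\mathcal S}w_j(Z_j)\ge\theta W$}
      \State Halve $w_j$ on $Z_j$ for $j\in\mathcal S$
    \Else
      \State Charge until a $\theta$ fraction of $W$ is dropped
    \EndIf
  \EndIf
\EndWhile
\State $G_i\gets$ vote of the ensemble ($h_i$ if it is empty)
\State $\widehat u_i\gets$ a minimizer of $\widehat Q(u\ne G_i)$ over $u\in V_i$
\State \textbf{Output:} $G_i$ and $\widehat u_i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Assumptions}

All assumptions concern honest clients only. We take the usual measurability conditions for granted.

\subsubsection*{Assumption 1 (Local accuracy)}
Every $v\in V_j$ satisfies $\err_j(v)\le\varepsilon_j$. The algorithm does not use the numbers $\varepsilon_j$.

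\subsubsection*{Assumption 2 (Compatible architectures)}
There are models $v_j^*\in V_j$, $j\in\mathcal H$, any two of which disagree on at most $\alpha B$ public inputs.

Thus each architecture can approximately represent the common task. No client needs to be able to find its $v_j^*$. In the realizable case we take $v_j^*=\varphi$ and $\alpha=0$.

\subsubsection*{Assumption 3 (Local training)}
Given weighted, labeled public inputs, client $j$ can find a model in $V_j$ of maximum weighted accuracy.

A concession has this form: use the examples $(x,c)$ with weight $w_j(x)$ for all $c\ne h_j(x)$. In the realizable case, the assumption is ordinary weighted empirical risk minimization over $\mathcal F_j$, with each private example weighted more than all public examples together.

\subsubsection*{Assumption 4 (Finite capacity)}
For some $1\le d_j\le d$, the class $\mathcal F_j$ induces at most $m^{d_j}$ labelings on any $m\ge2$ inputs.

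For binary classes, Sauer's lemma gives $d_j=O(\mathrm{VCdim}(\mathcal F_j))$.

We use the following consequence of the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{bbl}. Suppose that a family of sets has at most $\Sigma$ traces on any $2B$ points. With probability at least $1-\delta$, all its members satisfy
\begin{equation}\label{eq:vc}
Q(E)\le2\widehat Q(E)+\xi,\qquad \widehat Q(E)\le2Q(E)+\xi,
\end{equation}
where $\xi=4\ln(8\Sigma/\delta)/B$. The same inequality for the private samples shows that, in the realizable case, Assumption~1 holds with probability at least $1-\delta$ for
\begin{equation}\label{eq:local}
\varepsilon_j=O\!\left(\frac{d_j\ln(2n_j)+\ln(N/\delta)}{n_j}\right).
\end{equation}

\subsection{Main Result}

Fix $\delta\in(0,1)$ and define
\[
k=\lfloor(1+\eta)f\rfloor,\quad
\Lambda=1+\frac{24}{\theta},\quad
\zeta=\frac{48\alpha}{\theta}+\xi,
\]
where the public sampling error, specified in the proof, satisfies
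\[
\xi=O\!\left(\frac{dL^2/\eta^2+\ln(1/\delta)}{B}\right).
\]

\begin{thm}[Knowledge transfer under Byzantine distillation]\label{thm:main}
Under Assumption~4, there is an event of probability at least $1-\delta$ over $U$ on which Assumptions~1--3 imply the following, for every attack and every honest receiver $i$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} makes at most $3L/\theta$ exchanges after the initial predictions, and $G_i$ is a vote of at most $L/\theta^2$ models in $V_i$.
\item[(b)] $\err_i(G_i)\le2\varepsilon_i$.
\item[(c)] For all but at most $k$ honest clients $j$, there is a set $E_j\subseteq\mathcal X$ with $Q(E_j)\le\zeta$ such that
\begin{equation}\label{eq:main}
\PP_{(x,y)\sim D_j}[G_i(x)\ne y,\ x\notin E_j]\le\Lambda\varepsilon_j.
\end{equation}
In particular, if $D_j(E)\le\kappa_jQ(E)$ for all $E$, then
\[
\err_j(G_i)\le\Lambda\varepsilon_j+\kappa_j\zeta.
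\]
\item[(d)] $Q(\widehat u_i\ne G_i)\le4\inf_{v\in V_i}Q(v\ne G_i)+3\xi$.
\end{enumerate}
\end{thm}

In the realizable case, part (c) and \eqref{eq:local} give
\[
\err_j(G_i)=\widetilde O\!\left(\frac{d_j}{\eta n_j}+\frac{\kappa_jd}{\eta^2B}\right).
\]
This error does not depend on $f$. The attack only determines which $k$ honest clients may be left out. The private distributions may have disjoint supports, and the choice $\eta=1/N$ gives $k=f$ without knowledge of $f$.

To describe global accuracy, define
\[
\omega_k(t)=\sup\bigl\{Q(E):\ |\{j\in\mathcal H:D_j(E)>t\varepsilon_j\}|\le k\bigr\}.
\]
This is the largest test mass of a region that at most $k$ honest clients see appreciably.

\begin{cor}\label{cor:global}
In the setting of Theorem~\ref{thm:main}, suppose that one function $\varphi$ labels all honest data. Then every honest client $i$ satisfies
\begin{align*}
Q(G_i\ne\varphi)&\le\omega_k(\Lambda)+N\zeta,\\
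Q(\widehat u_i\ne\varphi)&\le5Q(G_i\ne\varphi)+4\inf_{v\in V_i}Q(v\ne\varphi)+3\xi.
\end{align*}
\end{cor}
\begin{IEEEproof}
Remove the sets $E_j$ of part (c) from $\{G_i\ne\varphi\}$. They have total $Q$-mass at most $N\zeta$. By \eqref{eq:main}, the remaining set $E$ has $D_j(E)\le\Lambda\varepsilon_j$ for all but $k$ honest clients, so $Q(E)\le\omega_k(\Lambda)$. The second bound follows from part (d) and the triangle inequality.
\end{IEEEproof}

Two realizable examples illustrate the bound. Write $\varepsilon=\max_j\varepsilon_j$.

\emph{Label skew.} Let $Q$ be a mixture of class distributions. Suppose that each of them has mixture weight at least $\pi$ at more than $k$ honest clients. Then $\omega_k(\Lambda)\le\Lambda\varepsilon/\pi$. Every honest client learns all classes with vanishing error, even if each class is known only to a small minority.

\emph{Sparse expertise.} Let there be one region of equal mass for each set of $r$ honest clients, and let $D_j$ be $Q$ conditioned on the regions that involve $j$. Then $\omega_k(\Lambda)\le(k/|\mathcal H|)^r+r\Lambda\varepsilon$. This can be small when $f\gg r$, although attackers then outnumber the informed clients at every input.

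More generally, fix the distributions in the realizable case, take $\eta=1/N$, and let all sample sizes grow. Then $\omega_k(\Lambda)\to\omega_f(0)$. To see this, take the Lebesgue decomposition of $Q$ with respect to $\sum_{j\in\mathcal H\setminus\mathcal T}D_j$, for each of the finitely many sets $\mathcal T$ of at most $f$ honest clients. Theorem~\ref{thm:floor} shows that, for $f<|\mathcal H|$, no method can guarantee an error below $\omega_f(0)/2$.

\subsubsection*{Proof sketch}
The proof of Theorem~\ref{thm:main} has three ingredients.
\begin{enumerate}
\item Every step decreases $W$ by a fixed factor, whatever the attackers send (Lemma~\ref{lem:steps}).
\item In every charging step, Byzantine clients pay nearly half of the charge. Their total budget is only $f$ (Lemma~\ref{lem:drop}).
\item A retained prediction can end with a small weight only if the ensemble agrees with it or it was conceded many times (Lemma~\ref{lem:retain}). Repeated concessions are rare on the client's own distribution.
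\end{enumerate}

\subsection{Bounded Number of Steps}

Fix an honest receiver $i$. Let $T$ be the number of fitting steps and $R$ the number of exchanges.

\begin{lem}[Progress]\label{lem:steps}
We have $T\le L/\theta^2$, $R\le3L/\theta$, and
\begin{equation}\label{eq:T}
(1-2\theta^2)^T\ge2^{-2L-1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
A fitting step replaces $W$ by
\[
(1+\theta)W-2\theta A(u)\le(1-2\theta^2)W.
\]
Each exchange is followed by a concession or a charging step, and either one multiplies $W$ by at most $1-\theta/2$. Initially $W=2^L$, and every step starts with $W\ge2^{-L}$. Therefore
\[
(1-2\theta^2)^{T-1}\ge2^{-2L},\qquad(1-\theta/2)^{R-1}\ge2^{-2L}.
\]
The first inequality gives \eqref{eq:T}. Taking logarithms gives $T\le1+L\ln2/\theta^2$ and $R\le1+4L\ln2/\theta$. The stated bounds follow from $L\ge1$ and $\theta\le1/22$.
\end{IEEEproof}

\subsection{Bounded Loss of Honest Clients}

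\begin{lem}[Cost of an attack]\label{lem:drop}
Under Assumptions~2--3, at most $k$ honest clients are dropped.
\end{lem}
\begin{IEEEproof}
Consider the start of a charging step, and let $j\in\mathcal S$ be honest. Its reply maximizes $w_j(v\ne h_j)$ over $V_j$, which contains $v_j^*$. Also, $v_i^*$ and $v_j^*$ differ on at most $|P_j|$ public inputs. Hence
\begin{align*}
w_j(v_i^*\ne h_j)&\le w_j(v_j^*\ne h_j)+w_j(v_j^*\ne v_i^*)\\
&\le w_j(v_j\ne h_j)+w_j(P_j)\le2w_j(Z_j).
\end{align*}
Split the honest weight according to whether $v_i^*$ agrees with the prediction. Both tests have failed and $A(v_i^*)\le A(u)$, so
\begin{align*}
\sum_{j\in\mathcal S\cap\mathcal H}w_j(U)&\le A(v_i^*)+2\sum_{j\in\mathcal S}w_j(Z_j)\\
&<\left(\tfrac12+3\theta\right)W.
\end{align*}

Keep $W$ fixed at its value at the start of the step. Until the step ends, the total rate of payment exceeds $(1-\theta)W$. The honest rate stays below $(\frac12+3\theta)W$, so the Byzantine rate exceeds $(\frac12-4\theta)W$. The ratio of the two rates is at most
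\[
\frac{1+6\theta}{1-8\theta}\le1+\eta,
\]
because $\eta=22\theta\le1$. Over the whole run, Byzantine clients pay at most $f$. Honest clients therefore pay at most $(1+\eta)f$, and each dropped client has paid $1$.
\end{IEEEproof}

\subsection{Knowledge of the Retained Clients}

Let $j$ be an honest client that is never dropped. Its messages come from actual models, which are defined on all of $\mathcal X$. Let $s_j(x)$ be the number of concession steps in which its model $v_j$ satisfies $v_j(x)\ne h_j(x)$. Define
\begin{equation}\label{eq:Ej}
E_j=\{x\in\mathcal X:\ G_i(x)\ne h_j(x),\ s_j(x)<L/8\}.
\end{equation}

\begin{lem}[Agreement or repeated concession]\label{lem:retain}
We have $\widehat Q(E_j)\le24\alpha/\theta$.
\end{lem}
\begin{IEEEproof}
Let $x\in E_j$ be a public input. Suppose that $a$ ensemble members predict $h_j(x)$ and that $w_j(x)$ was halved $c$ times. Since $G_i(x)\ne h_j(x)$, we have $a\le T/2$. At termination,
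\begin{align*}
2^{-L}>w_j(x)&=2^{-c}(1-\theta)^a(1+\theta)^{T-a}\\
&\ge2^{-c}(1-\theta^2)^{T/2}\\
&\ge2^{-c}(1-2\theta^2)^{T/4}\ge2^{-c-L/2-1/4},
\end{align*}
where the last inequality is \eqref{eq:T}. Thus $c>L/2-1/4\ge L/4$.

Since $s_j(x)<L/8$, the input $x$ belonged to $P_j$ in more than $L/8$ concession steps. The sets $P_j$ have total size at most $R\alpha B$ over the run. There are consequently at most $8R\alpha B/L\le24\alpha B/\theta$ such inputs.
\end{IEEEproof}

\subsection{Proof of the Main Result}

\begin{IEEEproof}
(A) We first choose the event. Consider all sets of the form \eqref{eq:Ej} obtained from two honest indices $i,j$, a vote of between $1$ and $L/\theta^2$ models in $\mathcal F_i$, an initial model in $\mathcal F_j$, and at most $3L/\theta$ further models in $\mathcal F_j$. This family depends neither on $U$ nor on the attack. Its number of traces on $2B$ points is at most
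\[
\Sigma=N^2\,\frac{L}{\theta^2}\Bigl(1+\frac{3L}{\theta}\Bigr)(2B)^{d(L/\theta^2+3L/\theta+1)}.
\]
Since $\log_2(2B)\le L$, we have $\ln\Sigma=O(dL^2/\eta^2)$. We work on the event \eqref{eq:vc} for this family, which defines $\xi$.

(B) Part (a) is Lemma~\ref{lem:steps}. If a plurality vote is wrong, at least half of its members are wrong. All members belong to $V_i$, so Markov's inequality gives part (b).

(C) By Lemma~\ref{lem:drop}, it suffices to prove part (c) for an honest client $j$ that is never dropped. Lemma~\ref{lem:retain} and \eqref{eq:vc} give $Q(E_j)\le\zeta$. Let $v_j^1,v_j^2,\dots$ be the at most $R$ models that $j$ returned in concession steps.

Suppose that $x\notin E_j$ and $G_i(x)\ne y$. Either $h_j(x)\ne y$, or $h_j(x)=y\ne G_i(x)$. In the second case $s_j(x)\ge L/8$, and each model counted by $s_j(x)$ is wrong at $(x,y)$. Hence, for $x\notin E_j$,
\begin{equation}\label{eq:pointwise}
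\one[G_i(x)\ne y]\le\one[h_j(x)\ne y]+\frac8L\sum_r\one[v_j^r(x)\ne y].
\end{equation}
All models on the right belong to $V_j$. Integrating under $D_j$ bounds the left side of \eqref{eq:main} by $(1+8R/L)\varepsilon_j\le\Lambda\varepsilon_j$.

(D) The family in (A) contains $\{v\ne G_i\}$ for every $v\in\mathcal F_i$. For $v\in V_i$, two applications of \eqref{eq:vc} give
\begin{align*}
Q(\widehat u_i\ne G_i)&\le2\widehat Q(\widehat u_i\ne G_i)+\xi\\
&\le2\widehat Q(v\ne G_i)+\xi\le4Q(v\ne G_i)+3\xi.
\end{align*}
This proves part (d).
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

We use labels $0$ and $1$. Protocols may be randomized, may send arbitrary messages, and have unlimited computation. A protocol is \emph{black-box} if it uses the private data of client $j$ only through $V_j$, as Algorithm~\ref{alg:main} does. It \emph{uses $b$ bits} if, when all parties follow its instructions, the entire transcript can be encoded in $b$ bits.

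We use the Chernoff bound $\PP[X\ge t]\le2^{-t}$ for $t\ge6\EE X$, which holds for binomial and hypergeometric variables.

\subsection{Unavoidable Loss of Honest Clients}

The first bound extends the impersonation argument of \cite{qiao} to every family of distributions.

\begin{thm}\label{thm:floor}
Fix $Q$, input distributions $D_1,\dots,D_h$, tolerances $\varepsilon_j$, and $f<h$. Let $E$ satisfy $D_j(E)\le\varepsilon_j$ for all but at most $f$ indices. For every black-box protocol on $h+f$ clients, there is an instance whose honest clients have these distributions, satisfying Assumptions~1--4 with $\alpha=0$, in which some honest client has expected $Q$-error at least $Q(E)/2$. If all $\varepsilon_j=0$, this holds even when each client knows its labeled distribution exactly.
\end{thm}
\begin{IEEEproof}
Let $\mathcal T$ be the exceptional indices. Create a twin of each member of $\mathcal T$, with the same input distribution, and add $f-|\mathcal T|$ silent Byzantine clients. All clients use the class $\{0,\one_E\}$. Members of $\mathcal T$ behave as honest clients with target $0$ and validated set $\{0\}$. Their twins behave as honest clients with target $\one_E$ and validated set $\{\one_E\}$. The other $h-|\mathcal T|\ge1$ clients are honest and validate both functions.

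This execution is consistent with target $0$ and Byzantine twins. It is also consistent with target $\one_E$ and Byzantine $\mathcal T$. The errors of any output against the two targets sum to at least $Q(E)$. If all tolerances vanish, the clients that are honest in both cases also have the same labeled distributions in both cases.
\end{IEEEproof}

In particular, suppose that $f$ honest clients share a distribution supported on $E$ and the others never see $E$. In one of the two cases, with probability at least $1/2$, the output has error at least $1/2$ for all $f$ of them. Thus $k$ cannot be reduced below $f$.

\subsection{Communication Needed to Find a Common Model}

The remaining bounds use the following lemma.

\begin{lem}\label{lem:hide}
Under $\PP_0$, let $m$ parties have independent inputs. Let these be independent of $\Omega$, which contains all other inputs, the public data, and all random coins. Suppose that the input of party $j$ determines independent Bernoulli$(p_j)$ bits $\beta_{j1},\dots,\beta_{jM}$, where $Mp_j\ge s>0$. Let $\PP_\mu$ be $\PP_0$ conditioned on $\beta_{j\mu}=1$ for all $j$. If $\tau$ is the transcript of a $b$-bit protocol, then the laws of $(\Omega,\tau)$ satisfy
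\[
\frac1M\sum_{\mu=1}^M\mathrm{TV}(\PP_\mu,\PP_0)\le\sqrt{2mb/s}.
\]
\end{lem}
\begin{IEEEproof}
The law of $\Omega$ is the same under all the measures, so we may fix its value. The inputs that produce a given transcript then form a product set, and they remain independent given $\tau$. Put $r_{j\mu}=\PP_0[\beta_{j\mu}=1\mid\tau]/p_j$. Bayes' rule gives $\PP_\mu(\tau)=\PP_0(\tau)\prod_jr_{j\mu}$. Therefore
\[
\mathrm{TV}(\PP_\mu,\PP_0)=\EE_0\Bigl(1-\prod_jr_{j\mu}\Bigr)_+\le\sum_j\EE_0(1-r_{j\mu})_+.
\]
The binary relative entropy satisfies $\mathrm{kl}(pr\,\|\,p)\ge p(1-r)_+^2/2$. Since all the bits are independent,
\[
\sum_{j,\mu}p_j\,\EE_0(1-r_{j\mu})_+^2\le2\sum_{j,\mu}I(\beta_{j\mu};\tau)\le2H(\tau)\le2b.
\]
Finally, apply the Cauchy--Schwarz inequality with $\sum_{j,\mu}1/p_j\le mM^2/s$.
\end{IEEEproof}

\subsection{Optimality of the Trade-Off}

Let the public set be the whole domain, and let the target $\varphi$ belong to every honest $V_j$. Say that a labeling $g$ \emph{$t$-serves} client $j$ if
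\begin{equation}\label{eq:serve}
p(g\ne\varphi)\le t\max_{v\in V_j}p(v\ne\varphi)
\end{equation}
for every distribution $p$ on $U$. The output of a deterministic black-box protocol does not depend on $D_j$ once the validated sets and the attack are fixed. For such a protocol, \eqref{eq:serve} is therefore the same as guaranteeing $\err_j(g)\le t\varepsilon_j$ whenever Assumption~1 holds.

With $\alpha=0$, Lemma~\ref{lem:retain} and \eqref{eq:pointwise} show that Algorithm~\ref{alg:main} $O(1/\eta)$-serves all but $(1+\eta)f$ honest clients. With unlimited communication, the receiver could collect all validated sets and choose a labeling that lies in the most. That labeling lies in at least $|\mathcal H|$ of them, so it $1$-serves all but $f$ honest clients. We show that improving our trade-off beyond a constant factor takes exponentially many bits.

\begin{thm}\label{thm:tradeoff}
Let $0<\eta\le1/288$ and $t=1/(288\eta)$. Let $m\ge2$ satisfy $\eta^2m\ge\log_2m$, and put $N=2m+1$ and $B=m^2$. For some $f<N/2$, no black-box protocol using at most $2^{\eta^2N}$ bits can guarantee, with probability $2/3$ on every such instance with $f$ Byzantine clients, that a given honest receiver's output $t$-serves all but $(1+\eta)f$ honest clients.
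\end{thm}
\begin{IEEEproof}
(A) \emph{Construction.} Set
\[
\ell=\lceil\eta m\rceil,\quad f=m-2\ell,\quad\lambda=12\ell/m,\quad s=2^{\lambda\ell/2}.
\]
Then $\lambda\le24\eta=1/(12t)$ and $\lambda\ell\ge12\eta^2m\ge12\log_2m$. Below, $I$ and $J$ denote $\ell$-subsets of $[m]$. A set $Y\subseteq[m]$ is \emph{heavy} for $J$ if $|Y\cap J|\ge\lambda\ell$. A uniform $2\ell$-subset has expected intersection $\lambda\ell/6$ with a fixed $J$, so it is heavy with probability at most $2^{-\lambda\ell}$.

Let $U=[m]\times[m]$. There is one client for each row, one for each column, and a receiver that validates every labeling. Each row or column client has an independent random list. The list contains $\emptyset$, and it contains each of the $M=\binom m{2\ell}\ge s$ subsets of size $2\ell$ independently with probability $s/M$. A row client validates the labelings whose set of ones in its row is on its list. A column client validates the labelings whose set of zeros in its column is on its list. Call this distribution $\PP_0$. Every client runs the protocol, which we extend arbitrarily to inputs with no common target and cut off at its communication bound.

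In the \emph{row instance}, a uniform $2\ell$-set $Y$ is added to every row list, and $\varphi(a,c)=\one[c\in Y]$. The $f$ column clients outside $Y$ are Byzantine, but they run the protocol on their lists. All other clients validate $\varphi$. The \emph{column instance} is symmetric: a set $Y'$ is added to every column list, $\varphi(a,c)=\one[a\notin Y']$, and the rows outside $Y'$ are Byzantine.

(B) \emph{Consequence of success.} Call a pair $(g,Y)$ \emph{row-good} if there is a set $I$ with the following property. For every $J$ for which $Y$ is not heavy, fewer than half of the labels of $g$ on $I\times J$ are ones.

In the row instance, fix $J$. Each row has a heavy set other than $Y$ on its list with probability at most $s2^{-\lambda\ell}\le m^{-6}$, independently given $Y$. The probability that some $J$ has at least $\ell/3$ such rows is therefore at most
\[
m^\ell(m\cdot m^{-6})^{\ell/3}\le1/m.
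\]
Suppose that this does not occur and that the output $g$ meets the guarantee. At least $m-(1+\eta)f\ge\ell$ rows are $t$-served. Let $I$ consist of $\ell$ of them, and let $Y$ not be heavy for $J$.

More than two thirds of the rows $a\in I$ have no heavy set for $J$. For such a row, take $p$ uniform on $\{a\}\times J$. Every validated labeling, including $\varphi$, has $p(v=1)<\lambda$. Thus \eqref{eq:serve} gives
\[
p(g=1)<(2t+1)\lambda\le1/4.
\]
The fraction of ones on $I\times J$ is then below $\frac13+\frac23\cdot\frac14=\frac12$. Hence $(g,Y)$ is row-good with probability at least $2/3-1/m$.

(C) \emph{Contradiction.} Adding $Y$ to every row list is the same as conditioning on its presence, so Lemma~\ref{lem:hide} applies. Since $b\le2^{3\eta^2m}$ and $s\ge2^{6\eta^2m}$, its bound is at most $2/m$.

Now draw $g$ under $\PP_0$, and draw uniform sets $Y,Y'$ independently of $g$ and of each other. The pair $(g,Y)$ is row-good with probability at least $2/3-3/m$. By symmetry, the same bound holds for the event that $(g,Y')$ is \emph{column-good}: there is a $J$ such that, whenever $Y'$ is not heavy for $I$, fewer than half of the labels on $I\times J$ are zeros.

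Choose witnesses $I=I(g,Y)$ and $J=J(g,Y')$ by a fixed rule, using a fixed set when no witness exists. Then $Y$ is independent of $J$, so it is heavy for $J$ with probability at most $1/m$. The same holds for $Y'$ and $I$. With probability at least $1/3-8/m>0$, the block $I\times J$ thus has fewer than half ones and fewer than half zeros. This is impossible.
\end{IEEEproof}

\subsection{Optimality of the Local Sample Rate}

Theorem~\ref{thm:main} transfers what individual clients can learn. Some classes permit more, since their samples can effectively be pooled \cite{park}. This fails for general classes, even without attackers and without the black-box restriction.

\begin{thm}\label{thm:pool}
Let $Q,D_1,\dots,D_N$ be atomless input distributions, and let client $j$ hold $n_j$ examples. Let $d$ be a positive integer, and suppose that $Q(E)>0$ and $D_j(E)\le d/(12n_j)$ for all $j$. There is a class of $2^d$ classifiers, known to all clients, with the following property. For a uniformly random target in the class, every $b$-bit protocol with $N(b+d)\le2^{d/2}/32$ leaves each client with expected $Q$-error at least $Q(E)/8$.
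\end{thm}
\begin{IEEEproof}
Put $M=2^d$. Lyapunov's theorem states that the range of a finite-dimensional atomless vector measure is convex \cite[Theorem~5.5]{rudin}. By repeated halving, we can partition $E$ into $2^M$ cells that have equal mass under each of the $N+1$ distributions. Index the cells by $\{0,1\}^M$. Let $\varphi_\mu$ equal the $\mu$th index bit on $E$ and zero elsewhere. Distinct targets disagree on $Q$-mass $Q(E)/2$.

Let $m_j$ count the examples of client $j$ in $E$. Except with probability $N2^{-d/2}\le1/32$, all $m_j<d/2$. Condition on which examples lie in $E$, subject to this event. Under $\PP_0$, label those examples by independent fair coins. Let $\beta_{j\mu}$ indicate that $\varphi_\mu$ fits the data of client $j$. These bits are independent Bernoulli$(2^{-m_j})$ variables, and $\PP_\mu$ is the law of the data with target $\varphi_\mu$.

Let the client append to the transcript the index of the target nearest to its output in $Q$-distance. Lemma~\ref{lem:hide}, with $s=2^{d/2}$, shows that this index is correct with probability at most $2^{-d}+1/4+1/32<1/2$. Whenever it is incorrect, the output has error at least $Q(E)/4$.
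\end{IEEEproof}

For identical distributions and $n_j=n\ge d$, the error is $\Omega(d/n)$, whereas pooling would give $O(d/(Nn))$. In this construction a private input takes $2^d$ bits to describe, so the communication bound also excludes sending raw examples.

\section{Conclusions}\label{sec:conclusions}

Exchanging predictions suffices to transfer knowledge between heterogeneous models under non-IID data and receiver-specific attacks. Concessions distinguish the mistakes of honest clients from attacks, and each attacker can then suppress the knowledge of only about one honest client. The resulting global error is governed by how many honest clients see each region. The lower bounds show that this loss is unavoidable and that our trade-off is optimal for deterministic black-box protocols with subexponential communication.

The results are theoretical. They assume that each client can solve its own weighted training problem, and they provide no formal privacy guarantee. Under label noise, Theorem~\ref{thm:main} bounds the error up to a multiplicative factor and does not bound the excess risk. It also remains open whether randomization improves the factor $1/\eta$ when the private distributions are fixed in advance.

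\end{document}
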